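\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\br}{_{[\,]}}

\begin{document}
\title{Exact Entropy Asymptotics for High Dimensional Monotonic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the metric entropy and the bracketing entropy of bounded monotonic functions on $[0,1]^d$ in $L^p$ are asymptotic to constant multiples of $\eps^{-\max\{d,(d-1)p\}}$. This holds for all $d$ and all $1\le p<\infty$, including the critical exponent $p=d/(d-1)$. A variational problem, which we solve for Lebesgue measure, describes how the constants depend on the underlying measure. The two constants are far apart in high dimensions. For bracketing the constant is $\sqrt{d!}$ up to a polynomial factor, and for metric entropy it is $1/\sqrt{d!}$ up to an exponential factor.
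\end{abstract}

\section{Introduction}
Monotonicity in each variable is the constraint behind multivariate isotonic regression and the estimation of block decreasing densities, and risk bounds in these problems rest on entropy estimates. Let $I=[0,1]^d$, and let $\cF_d$ be the class of functions $I\to[0,1]$ that are monotonic in each variable. As in Section 4 of \cite{GW}, the direction of monotonicity depends on the variable only. We write $N(\eps,\cG,\|\cdot\|)$ for the least number of closed $\eps$-balls, with arbitrary centers, that cover a class $\cG$. We write $N\br(\eps,\cG,\|\cdot\|)$ for the least number of brackets $\{f:g_-\le f\le g_+\}$ with $\|g_+-g_-\|\le\eps$ that cover $\cG$. For $1\le p<\infty$ put
$$
\alpha=\max\{d,(d-1)p\},\qquad \theta=\frac{\alpha}{\alpha+p},\qquad q=d(1-\theta)=\min\{1,p\theta\}.
$$

Gao and Wellner \cite[Theorem 1.1]{GW} proved that, for small $\eps$ and some positive $c_1,c_2$ independent of $\eps$,
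\begin{equation}\label{gw}
c_1\eps^{-\alpha}\le\log N(\eps,\cF_d,\|\cdot\|_p)\le\log N\br(\eps,\cF_d,\|\cdot\|_p)\le c_2\eps^{-\alpha}
\end{equation}
if $(d-1)p\ne d$. In the critical case $(d-1)p=d$ their upper bound has an additional factor $(\log1/\eps)^d$, which they conjectured to be unnecessary. We remove this factor, replace the bounds by asymptotic equalities, and find how the constants grow with $d$.

Order $\RR^d$ coordinatewise, and let $\cM$ be the class of nondecreasing functions $\RR^d\to[0,1]$. On $I$, the class $\cF_d$ is the union of $2^d$ reflections of $\cM$, so their entropies under $\|\cdot\|_p$ differ by at most $d\log2$. For a continuous $w:I\to(0,\infty)$ let $\|f\|_{p,w}^p=\int_I|f|^pw$, and let
$$
J(w)=\sup\left\{\int_I w^\theta\,(\partial_1f\cdots\partial_df)^{1-\theta}\,dx:\ f\in\cM\text{ Lipschitz}\right\}.
$$
By H\"older's inequality, $0<J(w)<\infty$. Our main result is as follows.

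\begin{theorem}\label{main}
For all $d\ge1$ and $1\le p<\infty$, the limits
$$
C(d,p)=\lim_{\eps\to0}\eps^\alpha\log N(\eps,\cF_d,\|\cdot\|_p),\qquad
C\br(d,p)=\lim_{\eps\to0}\eps^\alpha\log N\br(\eps,\cF_d,\|\cdot\|_p)
$$
exist and are positive and finite. For every continuous $w:I\to(0,\infty)$,
$$
\lim_{\eps\to0}\eps^\alpha\log N(\eps,\cM,\|\cdot\|_{p,w})=C(d,p)\left(\frac{J(w)}{J(1)}\right)^{1+\alpha/p},
$$
and the same holds with $N\br$ and $C\br$. Moreover, with $0^0=1$,
\begin{equation}\label{J1}
J(1)=d^{-q/2}\,\theta^{-(d-q)/2}\,(1-q)^{(1-q)/2}.
\end{equation}
\end{theorem}

We have no closed form for the two constants, but we can determine their size.

\begin{theorem}\label{dim}
For each $1\le p<\infty$ there is $A=A(p)$ such that, for all $d\ge2$,
$$
d^{-A}\sqrt{d!}\le C\br(d,p)\le d^{A}\sqrt{d!},\qquad
\frac{A^{-d}}{\sqrt{d!}}\le C(d,p)\le\frac{A^{d}}{\sqrt{d!}}.
$$
\end{theorem}

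Thus neither constant in (\ref{gw}) can be taken independent of $d$. The limiting ratio of bracketing entropy to metric entropy is $d!\,e^{O(d)}$.

\begin{remark}\label{shape}
Let $\Phi$ be the standard normal distribution function. If $(d-1)p<d$, the integral defining $J(1)$ takes the value (\ref{J1}) at
$$
f(x)=\Phi\left(\frac{\Phi^{-1}(x_1)+\cdots+\Phi^{-1}(x_d)}{\sqrt{d-(d-1)p}}\right).
$$
As $p$ increases to $d/(d-1)$, this function steepens into a single jump. This is where the exponent $\alpha$ changes form.
\end{remark}

For $d>2$, Gao and Wellner \cite[Theorem 4.1]{GW} give a convex hull argument for dropping the critical logarithm from the metric entropy. We do not use it. For $d=p=2$, their bound with the logarithm is the one used in later work on isotonic matrices \cite{CGS,MPW}. We know of no earlier proof that the limits in Theorem \ref{main} exist. As for the dimension, grid arguments place the constants for $p=1$ between $(c/d)^d$ and $(Cd)^d$. Kunsch \cite[Remark 2.2]{Ku} records the same gap for approximation from function values.

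The closest work in method is that of Elvey Price and Park \cite{EP}, who show that a uniform random antichain in $I$ concentrates on the surface $\sum_i\Phi^{-1}(x_i)=0$. They tile a hyperplane by reflected simplices, join the tiles by reflection, and work in Gaussian coordinates. We use all three devices. The form of Theorem \ref{main} is that of Zador's theorem on quantization \cite[Theorem 6.2]{GL}; see also \cite{DS} for limits of this kind for random functions. Other borrowed ideas are credited where they occur.

Section 2 proves the lower bound, in terms of a constant attached to a prism, and Section 3 proves the matching upper bound. Section 4 shows that this constant is finite in the critical case and completes the proof of Theorem \ref{main}. Section 5 proves Theorem \ref{dim}.

\section{Lower bound}
In this section and the next, $N_*(\eps)$ denotes either $N(\eps,\cM,\|\cdot\|_{p,w})$ or $N\br(\eps,\cM,\|\cdot\|_{p,w})$. In (\ref{kappa}) we define $\kappa\in[0,\infty]$, which depends on $d$, $p$ and the kind of entropy, but not on $w$. Put $K=\kappa d^qJ(w)$ and $c_\theta=(1-\theta)\theta^{\theta/(1-\theta)}$. For $0<b<\infty$,
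\begin{equation}\label{leg}
\sup_{\lambda>0}\,(b\lambda^\theta-\lambda\eps^p)=c_\theta b^{1/(1-\theta)}\eps^{-\alpha},
\end{equation}
and the maximizing $\lambda$ tends to infinity as $\eps\to0$.

\begin{proposition}\label{lower}
$\liminf_{\eps\to0}\eps^\alpha\log N_*(\eps)\ge c_\theta K^{1/(1-\theta)}$.
\end{proposition}

\subsection{An additive form of entropy}
We use a worst case version of the Lagrangian of rate distortion theory \cite{Be}. A \emph{codeword} $z$ is a measurable $g:\RR^d\to[0,1]$ in the metric case, and a pair $g_-\le g_+$ of such functions in the bracketing case. Let $D$ be a bounded measurable set and $\lambda\ge0$ a bounded weight on it. The loss of $z$ at $f$ is, respectively,
$$
\rho_{D,\lambda}(f,z)=\int_D\lambda|f-g|^p\qquad\text{or}\qquad\rho_{D,\lambda}(f,z)=\int_D\lambda(g_+-g_-)^p,
$$
except that the second loss is $\infty$ unless $g_-\le f\le g_+$ on $D$. Let $\cG$ be a nonempty class of measurable $[0,1]$-valued functions. Call a finitely supported function $m\ge0$ on codewords \emph{feasible} if $\sum_zm(z)e^{-\rho_{D,\lambda}(f,z)}\ge1$ for all $f\in\cG$, and set
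$$
H(\cG,D,\lambda)=\inf\Big\{\log\sum_zm(z):\ m\text{ feasible}\Big\}\in[0,\infty).
$$

\begin{lemma}\label{H}
\begin{enumerate}
\item[(a)] $H$ is nondecreasing in each argument, and $H(\bigcup_{i\le k}\cG_i,D,\lambda)\le\log k+\max_iH(\cG_i,D,\lambda)$.
\item[(b)] If $D\subset D_1\cup\dots\cup D_k$, then $H(\cG,D,\lambda)\le\sum_jH(\cG,D_j,\lambda)$.
\item[(c)] Let $D_1,\dots,D_k\subset D$ be disjoint. Suppose that for every choice of $f_j\in\cG_j$, some $f\in\cG$ equals $f_j$ on $D_j$ for all $j$. Then $H(\cG,D,\lambda)\ge\sum_jH(\cG_j,D_j,\lambda)$.
\item[(d)] Let $T$ be an invertible affine map, $\lambda\ge0$ and $\omega\in[0,1]$ constants, and $b$ a measurable function with $0\le b\le1-\omega$. Then
$$H(\{(b+\omega f)\circ T^{-1}:f\in\cG\},TD,\lambda)=H(\cG,D,\lambda\omega^p|\det T|).$$
\item[(e)] $H(\cM,I,\lambda w)\le\log N_*(\eps)+\lambda\eps^p$ for constant $\lambda$.
\end{enumerate}
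\end{lemma}
\begin{proof}
Monotonicity is clear, and for the union we add feasible functions. In (b) we may assume that the $D_j$ partition $D$. We then patch codewords together and multiply their masses.

By induction it suffices to prove (c) for $k=2$. Write $H_j=H(\cG_j,D_j,\lambda)$, and let $m$ be feasible for $(\cG,D)$. For fixed $f_1\in\cG_1$, the function $m(z)e^{-\rho_{D_1,\lambda}(f_1,z)}$ is feasible for $(\cG_2,D_2)$, so its sum is at least $e^{H_2}$. Hence $e^{-H_2}m$ is feasible for $(\cG_1,D_1)$.

For (d), change variables and note that truncating codewords to $[b,b+\omega]$ does not increase the loss. For (e), give mass $e^{\lambda\eps^p}$ to each member of an optimal cover.
\end{proof}

Let $\one=(1,\dots,1)$. We say that $f,g\in\cM$ are in the same \emph{$\tau$-class on $D$} if $\lfloor f/\tau\rfloor=\lfloor g/\tau\rfloor$ at all points of $\tau\ZZ^d$ within sup-distance $\tau$ of $D$. There are finitely many classes, and within a class
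\begin{equation}\label{class}
g(x-\tau\one)-\tau\le f(x)\le g(x+\tau\one)+\tau,\qquad x\in D.
\end{equation}
Note also that a nondecreasing $[0,1]$-valued function $F$ on any subset of $\RR^d$ extends to a member of $\cM$, namely $x\mapsto\sup_{y\le x}F(y)$ with $\sup\emptyset=0$.

\subsection{From a prism to a slab}
Let $s(x)=(x_1+\dots+x_d)/d$ and $E=\{s=0\}$. Write $x=y+t\one$ with $y\in E$, and normalize the measure on $E$ by $dx=dy\,dt$. (For $d=1$, $E$ is a point of mass one.) Let
$$W=\{x:x_1\ge x_2\ge\dots\ge x_d\ge x_1-1\}.$$
Let $\Gamma$ be the group generated by the coordinate permutations and the translations by $\ZZ^d\cap E$. This is the affine Weyl group of type $A_{d-1}$, and $W$ is a fundamental domain for it \cite[Chapter 4]{Hu}. That is, the sets $\sigma W$, $\sigma\in\Gamma$, form a locally finite tiling of $\RR^d$, and the orbit of $x$ meets $W$ in exactly one point $\Pi x$.

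Clearly $\Pi(x+t\one)=\Pi x+t\one$. Also $\Pi$ preserves the order. Indeed, the segment from $x$ to $x'\ge x$ splits into finitely many pieces, each lying in one tile $\sigma W$, and there $\Pi=\sigma^{-1}$.

Let $a$ be the measure of $W\cap E$. The prism $P_h=W\cap\{0\le s\le h\}$ has volume $ah$. Define
\begin{equation}\label{kappa}
\kappa=\sup_{h>0}\ \limsup_{\lambda\to\infty}\frac{H(\cM,P_h,\lambda)}{a\,h^{1-q}\lambda^\theta}.
\end{equation}

\begin{lemma}\label{slab}
Let $0<\kappa'<\kappa$ and $S=\{0\le s<1\}$. There are $\Lambda,R>0$ such that, for every bounded measurable $D$,
$$H(\cM,D\cap S,\Lambda)\ge\kappa'\Lambda^\theta\,|\{x\in S:B(x,R)\subset D\}|,$$
where $B(x,R)$ is the closed Euclidean ball.
\end{lemma}
\begin{proof}
Choose $h$ and $\kappa''>\kappa'$ such that the upper limit in (\ref{kappa}) exceeds $\kappa''$. Fix $\delta\in(0,1)$ and a point $y_0\in E$ interior to $W$. The set $P'=\delta y_0+(1-\delta)P_h$ is a compact subset of the interior of $W$. So for some $r>0$, distinct sets $\sigma P'$ are at $\ell^1$-distance at least $dr$. Put $\tau=\delta r\min\{1/2,1/h\}$. By Lemma \ref{H}(a),(d), for each $\lambda$ there is a $\tau$-class $\cU$ on $P'$ with
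\begin{equation}\label{pop}
H(\cU,P',\lambda)\ge H(\cM,P_h,(1-\delta)^d\lambda)-C,
\end{equation}
where $C$ does not depend on $\lambda$.

Let $L(y+t\one)=((1+\delta)y+t\one)/h$. Given any $f_\sigma\in\cU$, $\sigma\in\Gamma$, define a $[0,1]$-valued function on a subset of $S$ by
$$
F(Lx)=\frac{f_\sigma(\Pi x)+\delta s(x)/h}{1+\delta},\qquad x\in\sigma P'.
$$
We claim that $F$ is nondecreasing. Let $x\in\sigma P'$ and $x'\in\sigma'P'$ satisfy $Lx\le Lx'$, and write $x'-x=y+t\one$. Then $(1+\delta)y+t\one\ge0$, so $t\ge0$ and $x'-x\ge(\delta t/2)\one$. This settles the case $\sigma=\sigma'$. If $\sigma\ne\sigma'$, then $t=\|x'-x\|_1/d\ge r$. Hence $\Pi x'\ge\Pi x+\tau\one$, and (\ref{class}) gives
$$f_\sigma(\Pi x)\le f_{\sigma'}(\Pi x')+\tau\le f_{\sigma'}(\Pi x')+\delta t/h.$$
This proves the claim.

The tiles $L\sigma P_h$ cover $S$. They have a common diameter $R$ and volume $V=ah^{1-d}(1+\delta)^{d-1}$. If $n$ of them lie in $D$, then $nV\ge|\{x\in S:B(x,R)\subset D\}|$. By the claim and Lemma \ref{H}(c),(d),
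$$H(\cM,D\cap S,\Lambda)\ge nH(\cU,P',\lambda),\qquad\text{where }\lambda=\Lambda(1+\delta)^{d-1-p}h^{-d}.$$
We can choose $\lambda$ so that the right side of (\ref{pop}) is at least $\kappa''ah^{1-q}((1-\delta)^d\lambda)^\theta$. Since $d\theta=d-q$, this equals $\kappa''\Lambda^\theta V$ times a factor that tends to 1 as $\delta\to0$. Take $\delta$ small.
\end{proof}

\subsection{Proof of Proposition \ref{lower}}
We may assume $\kappa>0$. Fix $\eta>0$, and fix $\kappa',\Lambda,R$ as in Lemma \ref{slab}. Take a function that is nearly optimal for $J(w)$, mollify it, mix in a small multiple of $(1+s)/3$, and interpolate it on the standard triangulation of a fine cubic grid. This gives a continuous $f$ on $I$, affine on each simplex $\Delta$, with $c\le f\le1-c$ and $\partial_if\ge c$ for some $c>0$, such that
\begin{equation}\label{sum}
\sum_\Delta w_\Delta^\theta g_\Delta^q|\Delta|>d^qJ(w)-\eta,\qquad w_\Delta=\min_\Delta w,\quad g_\Delta=d\Big(\prod_i\partial_if|_\Delta\Big)^{1/d}.
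\end{equation}
Choose compact sets $\Delta'\subset\operatorname{int}\Delta$ and $\Delta''\subset\operatorname{int}\Delta'$ such that (\ref{sum}) still holds with $|\Delta''|$ in place of $|\Delta|$. There is $c'>0$ such that
\begin{equation}\label{gap}
f(x')-f(x)\ge c'\quad\text{whenever $x\le x'$ lie in different sets $\Delta'$}.
\end{equation}

Consider a layer $\Delta'\cap\{t\le f<t+u\}$. It is the part of $\Delta'$ lying in $TS$, where $T$ is an affine map with linear part $\operatorname{diag}(u/(d\,\partial_if))$. This map is an order isomorphism with determinant $(u/g_\Delta)^d$. Let $\cG$ consist of the members of $\cM$ with values in a given subinterval of $[0,1]$ of length $\omega$. Suppose that $u$ is small and that
\begin{equation}\label{tune}
\lambda w_\Delta\,\omega^p(u/g_\Delta)^d=\Lambda.
\end{equation}
Then Lemmas \ref{H}(d) and \ref{slab} give
\begin{multline}\label{layer}
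H(\cG,\Delta'\cap\{t\le f<t+u\},\lambda w)\\
\ge\kappa'(\lambda w_\Delta)^\theta\omega^{p\theta}(g_\Delta/u)^q\,|\Delta''\cap\{t\le f<t+u\}|.
\end{multline}

If $(d-1)p\le d$, take $\omega=u$ and let $u=u_\Delta$ solve (\ref{tune}). Then $u_\Delta\to0$ as $\lambda\to\infty$. Use all nonempty layers with $t\in u_\Delta\ZZ$, with values in $[t,t+u_\Delta]$. Any choices of functions on the layers form a nondecreasing function on each $\Delta'$, within $u_\Delta$ of $f$. By (\ref{gap}), for large $\lambda$ they form a nondecreasing function on $\bigcup\Delta'$. In this case $\omega^{p\theta}=u^q$.

If $(d-1)p>d$, then $q=1$. Take $\omega=1$, let $u_\Delta$ solve (\ref{tune}), and use one layer in each $\Delta'$, with a common $t$. By (\ref{gap}), points of different layers are incomparable for large $\lambda$, so again the choices are unconstrained. We have $\int_0^1|\Delta''\cap\{t\le f<t+u_\Delta\}|\,dt=u_\Delta|\Delta''|$. Choose $t$ so that the sum of the bounds (\ref{layer}) is at least its average over $[0,1]$.

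In both cases Lemma \ref{H}(c) yields $H(\cM,I,\lambda w)\ge\kappa'(d^qJ(w)-\eta)\lambda^\theta$ for all large $\lambda$. Apply Lemma \ref{H}(e) and (\ref{leg}), and let $\eta\to0$ and $\kappa'\to\kappa$. \qed

\section{Upper bound}
We now show that the same constant gives an upper bound.

\begin{proposition}\label{upper}
$\limsup_{\eps\to0}\eps^\alpha\log N_*(\eps)\le c_\theta K^{1/(1-\theta)}$.
\end{proposition}

We may assume $\kappa<\infty$. For $f_0\in\cM$ and $0<\tau\le1$, let $\cU_\tau=\cU_\tau(f_0)$ be the set of $f\in\cM$ such that
$$f_0(x-\tau\one)-\tau\le f(x)\le f_0(x+\tau\one)+\tau,\qquad x\in[-2,3]^d.$$
The distributional derivatives $\mu_i=\partial_if_0$ are nonnegative Radon measures.

\subsection{Construction of a partition}
\begin{lemma}\label{cube}
For every closed cube $Q\subset[-1,2]^d$ with sides parallel to the axes,
$$\lim_{\tau\to0}\limsup_{\lambda\to\infty}\lambda^{-\theta}H(\cU_\tau,Q,\lambda)\le\kappa d^q|Q|\prod_i\big(\mu_i(Q)/|Q|\big)^{1-\theta}.$$
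\end{lemma}
\begin{proof}
Let $Q'$ be an open box with $Q\subset Q'\subset[-2,3]^d$, and let $v_i>0$ satisfy $\prod v_i=1$. It suffices to prove the bound $\kappa|Q'|^{1-q}(\sum v_i\mu_i(Q'))^q$. Indeed, we can then shrink $Q'$ to $Q$ and use $\inf_v\sum v_i\mu_i(Q)=d\prod\mu_i(Q)^{1/d}$. The substitution $x_i=v_ix_i'$ preserves order and volume, and changes $\tau$ by a constant factor. So we may take $v=\one$, with $Q$ now a box.

Fix $h$, and fix $\ell$ so small that all points within sup-distance $(h+5)\ell$ of $Q$ lie in $Q'$. Cut each column $\ell\sigma W$ into pieces at the heights $s\in t_\sigma+h\ell\ZZ$, and keep the pieces that meet $Q$. In each column choose a point $y$ of the base $\ell\sigma W\cap E$. Two points of a base differ by at most $2\ell$ in each coordinate. So if $\tau\le\ell$, then on a piece $P$ with heights $[t,t+h\ell]$ all members of $\cU_\tau$ take values in one interval of length $\omega_P\le1$, where
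$$\omega_P\le f_0(y+(t+h\ell+3\ell)\one)-f_0(y+(t-3\ell)\one)+2\tau.$$

Let $\nu(y)$ be the total increase of $f_0$ along $(y+\RR\one)\cap Q'$. By Fubini's theorem, $\int_E\nu(y)\,dy=\sum_i\mu_i(Q')$. Choose $y$ so that $\nu(y)$ is at most its average over the base, which has measure $a\ell^{d-1}$. If $t_\sigma$ is uniform on $[0,h\ell]$, a given height lies on average in $1+6/h$ of the windows $[t-3\ell,t+h\ell+3\ell]$. Hence the $t_\sigma$ can be chosen so that
$$\sum_Pa\ell^{d-1}\omega_P\le(1+6/h)\sum_i\mu_i(Q')+O(\tau).$$

Each $P$ is the image of $P_h$ under an affine order isomorphism that multiplies volume by $\ell^d$. By Lemma \ref{H}(d), (\ref{kappa}) and $p\theta\ge q$,
$$\limsup_{\lambda\to\infty}\lambda^{-\theta}H(\cU_\tau,P,\lambda)\le\kappa ah^{1-q}(\omega_P^p\ell^d)^\theta\le\kappa|P|^{1-q}(a\ell^{d-1}\omega_P)^q.$$
Sum over $P$, using Lemma \ref{H}(b) and H\"older's inequality. Then let $\tau\to0$, and finally $h\to\infty$.
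\end{proof}

\begin{lemma}\label{part}
Given $f_0$ and $\eta>0$, there are $\tau>0$, a measurable partition $D_1,\dots,D_k$ of $I$, and numbers $K_j\le\eta$ with $\sum K_j\le K+\eta$, such that
$$\limsup_{\lambda\to\infty}\lambda^{-\theta}H(\cU_\tau,D_j,\lambda w)<K_j\qquad(1\le j\le k).$$
\end{lemma}
\begin{proof}
Let $Q_x=x+[-\ell/2,\ell/2]^d$, and let $f_\ell(x)$ be the average of $f_0$ over $Q_x$. Then $f_\ell\in\cM$ is Lipschitz, and $\partial_if_\ell(x)=\mu_i(Q_x)/\ell^d$ almost everywhere. For $x\in I_\ell=[-\ell/2,1+\ell/2]^d$ put $w_\ell(x)=\max_{Q_x\cap I}w$. As $x$ runs over the points of a translate of $\ell\ZZ^d$ that lie in $I_\ell$, the cubes $Q_x$ cover $I$. The average over translates of
\begin{equation}\label{riem}
\sum_x\ell^dw_\ell(x)^\theta\prod_i\big(\mu_i(Q_x)/\ell^d\big)^{1-\theta}
\end{equation}
is $\int_{I_\ell}w_\ell^\theta\prod_i(\partial_if_\ell)^{1-\theta}$. Rescaling $I_\ell$ to $I$, and using that $w$ is positive and uniformly continuous, we see that this is at most $(1+o(1))J(w)$ as $\ell\to0$. Choose a translate for which (\ref{riem}) is at most its average.

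Since $\mu_i(Q_x)\le\ell^{d-1}$, each term of (\ref{riem}) is $O(\ell^{d\theta})$. Take $\ell$ small, partition $I$ into sets $D_j$, one inside each cube, and apply Lemma \ref{cube}.
\end{proof}

\subsection{From feasible functions to covers}
For nonempty $A\subset\cM$ and $D\subset I$, let $r(A,D)=\inf_z\sup_{f\in A}\rho_{D,w}(f,z)$. The next lemma is a form of the usual random rounding of a fractional cover.

\begin{lemma}\label{round}
Let $\cG\subset\cM$, $D\subset I$ and $\lambda\ge2$. There is a finite cover $\cA$ of $\cG$ by subsets of $\cM$ such that
$$\sum_{A\in\cA}e^{\lambda r(A,D)}\le\lambda^Ce^{H(\cG,D,\lambda w)},\qquad C=C(d,p,w).$$
\end{lemma}
\begin{proof}
Write $H=H(\cG,D,\lambda w)$, and take a feasible $m$ of total mass at most $2e^H$. For $z$ in its support and integers $1\le i\le i_0=\lceil\lambda\int_Iw\rceil$, give the set $A_{z,i}=\{f\in\cG:\rho_{D,\lambda w}(f,z)\le i\}$ the weight $m(z)e^{1-i}$. The sets containing a given $f\in\cG$ have total weight at least 1.

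Let $\tau=1/\lambda$. Pick one member of $\cG$ from each of the $n$ $\tau$-classes on $I$ that meet $\cG$. Then $T=\log(4n)$ is $O(\lambda^{d+1})$. Retain the sets $A_{z,i}$ independently, with probabilities $\min\{1,Tm(z)e^{1-i}\}$. Some picked function is left uncovered with probability at most $ne^{-T}=1/4$. By Markov's inequality, some outcome covers all of them and has $\sum e^i\le4eTi_0e^H$, where the sum is over the retained sets.

Replace each nonempty retained set $A=A_{z,i}$ by the union $A'$ of the $\tau$-classes that meet it. These unions cover $\cG$. It remains to show that $\lambda r(A',D)\le i+O(1)$. Every $g\in\cM$ satisfies $\int_I(g(x+\tau\one)-g(x-\tau\one))\,dx\le2d\tau$. By (\ref{class}), each member of $A'$ is therefore within $O(\tau)$ of a member of $A$ in $L^1(I)$. The pointwise supremum and infimum of $A$ belong to $\cM$, so in the same way those of $A'$ are within $O(\tau)$ of them. As $u\mapsto u^p$ is Lipschitz on $[0,1]$, the first fact settles the metric case and the second settles the bracketing case.
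\end{proof}

\subsection{Proof of Proposition \ref{upper}}
The class $\cM$ is compact in $L^1([-3,4]^d)$, by Helly's theorem. If $f\in\cM$ is not in $\cU_\tau(f_0)$, then $|f-f_0|>\tau$ on a cube of side $\tau$ in this box. So $\cU_\tau(f_0)$ is a neighborhood of $f_0$. Fix $\eta>0$. Finitely many of the classes $\cU_\tau$ given by Lemma \ref{part} cover $\cM$, and it suffices to bound the entropy of one of them.

By Lemma \ref{round}, for all integers $\lambda\ge\lambda_0$ there are covers $\cA_j(\lambda)$ of $\cU_\tau$ with
\begin{equation}\label{kraft}
\sum_{A\in\cA_j(\lambda)}e^{\lambda r(A,D_j)}\le e^{K_j\lambda^\theta}.
\end{equation}
In particular $r(A,D_j)\le K_j\lambda^{\theta-1}$ for $A\in\cA_j(\lambda)$.

Given $f\in\cU_\tau$, choose sets $A_j(\lambda)\in\cA_j(\lambda)$ containing $f$. Start with the tuple $(A_1(\lambda_0),\dots,A_k(\lambda_0))$. For $\lambda=\lambda_0,\lambda_0+1,\dots$, and for $j=1,\dots,k$ in turn, replace $A_j(\lambda)$ by $A_j(\lambda+1)$. Stop as soon as the current tuple satisfies $r:=\sum_jr(A_j,D_j)<\eps^p$. This happens with $\lambda=O(\eps^{-p/(1-\theta)})$. By patching codewords, we see that the intersection of the sets in the final tuple lies in one $\eps$-ball or one $\eps$-bracket. So it suffices to count final tuples.

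The number of initial tuples does not depend on $\eps$. If we stop after step $(\lambda,j)$, then this step lowered $r$ by at most $\eta\lambda^{\theta-1}$. Hence $\lambda r\ge\lambda\eps^p-\eta\lambda^\theta$. By (\ref{kraft}), the sum of $e^{\lambda r}$ over all tuples possible after this step is at most $\exp((K+\eta)(\lambda+1)^\theta)$. So the logarithm of the number of final tuples for this step is at most
$$(K+2\eta)\lambda^\theta-\lambda\eps^p+K+\eta\le c_\theta(K+2\eta)^{1/(1-\theta)}\eps^{-\alpha}+K+\eta.$$
The number of steps is polynomial in $1/\eps$, and $\eta$ is arbitrary. \qed

\section{Critical case}
The upper bound in (\ref{gw}) will show that $\kappa<\infty$ away from the critical exponent. At that exponent we need the bound conjectured in \cite[Remark 1.2]{GW}. In this section, constants depend only on $d$.

\begin{proposition}\label{crit}
If $(d-1)p=d$, then $\log N\br(\eps,\cM,\|\cdot\|_p)\le C\eps^{-d}$ for $0<\eps<1$.
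\end{proposition}

As in \cite{BS,GW}, we subdivide cubes adaptively. We count the cubes of all sizes together, after a random shift of the grid. The following lemma is a dyadic form of a weak type inequality of Brezis, Seeger, Van Schaftingen and Yung \cite{BSVY}.

\begin{lemma}\label{weak}
Let $d\ge2$ and $t>0$, and let $g:\RR\to[0,1]$ be nondecreasing. Then
$$\sum_{\ell\in\{2,1,1/2,\dots\}}\ell^{-d}\,\big|\{u:\ell^{d-1}(g(u+\ell)-g(u))>t\}\big|\le4/t.$$
\end{lemma}
\begin{proof}
Call $[u,u+\ell]$ heavy if it satisfies the inequality in braces. Disjoint heavy intervals $Y_k$ satisfy $\sum|Y_k|^{1-d}\le1/t$. Repeatedly choose a shortest heavy interval disjoint from those already chosen. The process stops, and every heavy interval meets a chosen $Y_k$ that is no longer than itself. So the sum is at most $\sum_k\sum_{\ell\ge|Y_k|}2\ell^{1-d}\le4\sum_k|Y_k|^{1-d}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{crit}]
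Fix $t\in(0,1)$, and let $\ell_*$ be the largest power of 2 with $\ell_*^{d-1}\le t$. For $f\in\cM$ and $Q=x+[0,\ell)^d$, put $v(Q)=\ell^{d-1}(f(x+\ell\one)-f(x))$. Take $\xi$ uniform in $\ell_*\ZZ^d\cap(-1,0]^d$. The root cube $\xi+[0,2)^d$ contains $I$. For $t'\ge t$, let $n(t')$ be the number of its proper dyadic subcubes with $v(Q)>t'$. Their sides exceed $\ell_*$.

For $\ell_*\le\ell\le1$, a given $x\in\ell_*\ZZ^d$ is the lower corner of a dyadic subcube of side $\ell$ with probability at most $(\ell_*/\ell)^d$. Also $f(x+\ell\one)-f(x)\le f(x'+2\ell\one)-f(x')$ for all $x'\in x-[0,\ell_*)^d$. Applying Lemma \ref{weak} on the lines parallel to $\one$, we obtain
$$\EE\,n(t')\le\sum_{\ell\le1}\ell^{-d}\big|\{x'\in[-2,2]^d:(2\ell)^{d-1}(f(x'+2\ell\one)-f(x'))>t'\}\big|\le C/t'.$$
We may therefore fix $\xi$, depending on $f$, such that
\begin{equation}\label{count}
\sum_{k\ge0}n(2^kt)\le2C/t.
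\end{equation}

Split the root into its $2^d$ children, and keep splitting every cube with $v(Q)>t$. For each cube $Q=x+[0,\ell)^d$ so produced, put $u_Q=t\ell^{1-d}$. Record $f(x)$ rounded down and $f(x+\ell\one)$ rounded up to multiples of $u_Q$, and record whether $Q$ is split. On an unsplit cube the two values bracket $f$ and differ by at most $3u_Q$, and $(3u_Q)^p|Q|=(3t)^p$. There are at most $2^d(1+n(t))$ unsplit cubes. So the records define a bracket of $L^p$ size at most $Ct^{1-1/p}=Ct^{1/d}$.

We now count the records. There are polynomially many choices, in $1/t$, for $\xi$ and the records of the children of the root. For any other split cube $Q$, the two recorded values differ by $m_Qu_Q$, where $m_Q\le v(Q)/t+2$. A value recorded for a child comes from rounding a number between these two to a multiple of $2^{d-1}u_Q$. So it has at most $m_Q+2$ possibilities. Given the record of $Q$, the records of its children are thus specified by an integer $1\le k_Q\le(2(m_Q+2)^2)^{2^d}$. By (\ref{count}),
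$$\sum_Q\log(1+k_Q)\le C\sum_Q\log(v(Q)/t+4)\le C'/t.$$
The sequence $(k_Q)$, in breadth first order, determines the remaining records. Since $\sum_{k\ge1}(1+k)^{-2}<2/3$, the sum of $\prod_i(1+k_i)^{-2}$ over all finite sequences of positive integers is less than 3. Hence at most $3e^{2C'/t}$ sequences occur. Take $t=c\eps^d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Propositions \ref{lower} and \ref{upper},
$$\eps^\alpha\log N_*(\eps)\to c_\theta\big(\kappa d^qJ(w)\big)^{1+\alpha/p}.$$
Taking $w=1$, we get $0<\kappa<\infty$ from the theorem of Gao and Wellner and Proposition \ref{crit}.

It remains to prove (\ref{J1}). Let $\phi_d$ be the standard normal density on $\RR^d$, let $\phi=\phi_1$, and put $F(z)=f(\Phi(z_1),\dots,\Phi(z_d))$. Let $\partial F$ be the derivative of $F$ along the unit vector $\one/\sqrt d$. By the arithmetic-geometric mean inequality,
$$\int_I\prod_i(\partial_if)^{1-\theta}=\int_{\RR^d}\prod_i(\partial_iF)^{1-\theta}\phi_d^\theta\le d^{-q/2}\int_{\RR^d}(\partial F)^q\phi_d^\theta.$$
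On each line parallel to $\one$, the integral of $\partial F$ with respect to length is at most 1. By rotation invariance and H\"older's inequality, the right side is at most
$$d^{-q/2}\Big(\int\phi^\theta\Big)^{d-1}\|\phi^\theta\|_{L^{1/(1-q)}(\RR)}.$$
Since $\int\phi^b=(2\pi)^{(1-b)/2}b^{-1/2}$, this equals the right side of (\ref{J1}).

Now take $F(z)=\Phi(\sum_iz_i/b)$. If $q<1$, equality holds throughout when $b^2=d(1-q)/\theta=d-(d-1)p$. If $q=1$, equality is approached as $b\to0$. The corresponding functions $f$ are smooth in the open cube. Restricting them to $[\delta,1-\delta]^d$ and rescaling gives Lipschitz functions whose integrals converge to the same values as $\delta\to0$. This proves (\ref{J1}) and Remark \ref{shape}.
\end{proof}

\section{Growth of the constants with the dimension}
In this section $d\ge2$. The constants $c,C$ are absolute, and $C_p$ depends only on $p$. The symbols $o$ and $O$ refer to fixed $d$ and $p$.

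An \emph{up-set} is a subset of $I$ with nondecreasing indicator. We give up-sets the distance $|A\triangle A'|$, and a bracket $L\subset A\subset U$ has size $|U\setminus L|$. Here $L$ and $U$ may be taken to be up-sets. As in \cite[Section 4]{GW}, associate with an up-set the lengths of its sections in the last variable. This identifies both entropies of up-sets with those of nondecreasing functions $[0,1]^{d-1}\to[0,1]$ in $L^1$. By Theorem \ref{main}, the entropies of up-sets at radius $\delta$ are asymptotic to $C(d-1,1)\delta^{1-d}$ and $C\br(d-1,1)\delta^{1-d}$.

Divide $I$ into $m^d$ cells of side $1/m$. Call a cell \emph{crossed} if its upper corner is in $A$ and its lower corner is not. Each diagonal chain of cells contains at most one crossed cell, so there are at most $dm^{d-1}$ of them. The trace of $A$ on the set of corners has at most $4^{(m+1)^{d-1}}$ possibilities, since each two-dimensional slice is described by a lattice path \cite{MS}.

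\subsection{Brackets for up-sets}
In the coordinates $z_i=\Phi^{-1}(x_i)$, Lebesgue measure becomes the Gaussian measure $\gamma_d$. Let $\psi=\phi_d^{-1/d}$. The simplex $\Xi=\{\xi\ge0:s(\xi)\le1\}$ has volume $V=d^d/d!$. Put
$$X=\int_E\phi_d(y)^{1-1/d}dy=\sqrt d\,\Big(\frac d{d-1}\Big)^{(d-1)/2},\qquad\beta=XV^{-1/d}.$$
Then $\beta\ge1$, because $d!\ge d^{d/2}$. By Stirling's formula, $\beta^d$ is within constant factors of $d^{1/4}\sqrt{d!}$.

\begin{proposition}\label{bsets}
$cd^{-2}\beta^d\le C\br(d-1,1)\le Cd^4\beta^d$.
\end{proposition}

The upper bound uses the container algorithm of Kleitman and Winston \cite{KW} and a flow estimate. Containers and flows are combined to count antichains in grids in \cite{FRT,As}. We begin with the flow estimate.

\begin{lemma}\label{flow}
Let $L\subset U$ be up-sets, and suppose that $B=U\setminus L$ satisfies $|\{x'\in B:x'\ge x\}|\le v$ for all $x\in B$. Let $I'\subset(0,1)^d$ be compact. Then, uniformly in $B$ as $v\to0$,
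$$|B\cap I'|\le(1+o(1))(1-1/d)^{-1}\beta\,(dv)^{1/d}.$$
\end{lemma}
\begin{proof}
Work in Gaussian coordinates. Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ on the image of $I'$. Put $r=(dv/V)^{1/d}$. Let $\xi$ be uniform in $\Xi$, and let $Tz=z+r\psi(z)\xi$, so that $Tz\ge z$.

Uniformly for $z$ in the support of $\chi$, we have $\phi_d=(1+o(1))\phi_d(z)$ on the simplex $z+r\psi(z)\Xi$. So this simplex has Gaussian measure $(1+o(1))dv$. If also $z\in B$, then $Tz\in B$ with probability at most $1/d+o(1)$, and otherwise $Tz\in L$. Since $1_L(Tz)\ge1_L(z)$ for every $z$,
$$(1-1/d-o(1))\,|B\cap I'|\le\EE\int\chi\phi_d\,(1_L\circ T-1_L)\,dz.$$
For small $r$, the map $T$ is a diffeomorphism on a ball containing the support of $\chi$. It carries the density $\chi\phi_d$ to $\chi\phi_d-r\,\xi\cdot\nabla G+O(r^2)$, where $G=\chi\phi_d^{1-1/d}$, and all terms vanish outside a fixed ball. As $\EE\xi=\frac d{d+1}\one$, the right side above is
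$$-\frac{rd}{d+1}\int_L\one\cdot\nabla G\,dz+O(r^2).$$
A line $y+\RR\one$ meets $L$ in a half-line starting at some $t\in[-\infty,\infty]$. The integral of $-\one\cdot\nabla G$ along it is $G(y+t\one)\le\phi_d(y)^{1-1/d}$. So the right side is at most $rX+O(r^2)$, and $rX=\beta(dv)^{1/d}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{bsets}]
\emph{Lower bound.} Let $E_0$ be a ball in $E$, and put $X_0=\int_{E_0}\phi_d^{1-1/d}dy$ and $\eta=1/(2d)$. Let
$$B=\{y-t\one:\ y\in E_0,\ 0<t<r\psi(y)\}.$$
As $r\to0$, $\gamma_d(B)\sim rX_0$. For small $r$ and all $z\in B$, the set $\{z'\ge z:s(z')<0\}$ has Gaussian measure at most $2r^dV$.

Draw $n=\lfloor\eta\gamma_d(B)/(2r^dV)\rfloor$ independent points from $\gamma_d$ conditioned on $B$. Let $A$ be the up-set generated by these points and $\{s\ge0\}$. Then always $\gamma_d(A\cap B)\le\eta\gamma_d(B)$. If a bracket of size at most $\delta=(1-2\eta)\gamma_d(B)$ contains some such $A$, its upper set occupies at most a fraction $1-\eta$ of $B$. So the bracket contains the random $A$ with probability at most $e^{-\eta n}$, and the bracketing entropy at $\delta$ is at least $\eta n$. Letting $r\to0$ gives
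$$C\br(d-1,1)\ge(1-1/d)^{d-1}\eta^2X_0^d/(2V).$$
Now let $E_0$ increase to $E$.

\emph{Upper bound.} Let $k=d^2$, and divide each cell of side $1/m$ into $k^d$ small cells. Order the small cells by their lower corners. Given an up-set $A$, call a small cell \emph{full} if its lower corner is in $A$. The trace of $A$ on the corners of the large cells tells us which small cells are full, except for those inside crossed cells. These form a set $B$ of at most $n=dm^{d-1}k^d$ undecided small cells.

While some $Q\in B$ has more than $k^d$ members of $B$ at or above it, take the first such $Q$ in a fixed enumeration. If $Q$ is full, write it down and delete from $B$ all cells at or above $Q$. Otherwise delete all cells at or below $Q$. At most $n/k^d$ cells are written down, and together with the trace they determine the whole run. So the number of outcomes is at most
$$4^{(m+1)^{d-1}}(ek^d)^{dm^{d-1}}\le\exp(Cd^3m^{d-1})\qquad\text{for large }m.$$

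Let $L$ be the union of the cells known to be full at the end, and let $U$ be the union of $L$ and the cells still undecided. Both are up-sets, and they satisfy the hypothesis of Lemma \ref{flow} with $v=m^{-d}$. A line parallel to an axis meets $U\setminus L$ in length at most $k^{d-1}/m$. So for a small $\eta>0$ depending only on $d$, the part of $U\setminus L$ outside $I'=[\eta,1-\eta]^d$ has measure at most $1/(dm)$.

We have $L\subset A$. Enlarge $U$ by adding, in each diagonal chain of small cells, the highest cell not in $U$. The result contains $A$, and the added measure is at most $d/(km)=1/(dm)$. We obtain brackets of size
$$\delta\le\frac{1+o(1)}m\Big((1-1/d)^{-1}d^{1/d}\beta+\frac2d\Big).$$
Since $\beta\ge1$, we have $(m\delta)^{d-1}\le Cd\beta^d$ for large $m$, and the upper bound follows.
\end{proof}

\subsection{Nets for up-sets}
\begin{proposition}\label{msets}
$c^dd^{-d/2}\le C(d-1,1)\le C^dd^{-d/2}$.
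\end{proposition}
\begin{proof}
\emph{Lower bound.} We use the construction of \cite[Section 2]{GW} on the largest layer. Group the cells of side $1/m$ into layers according to the sum of their indices. By Chebyshev's inequality, some layer has $n\ge cm^{d-1}/\sqrt d$ cells. Any subset of this layer, together with all higher layers, is an up-set. By the Varshamov--Gilbert bound, at least $e^{n/8}$ of these up-sets are at mutual distance at least $nm^{-d}/4$. So the entropy at radius $c/(m\sqrt d)$ is at least $n/8$.

\emph{Upper bound.} We truncate a Haar expansion, in the spirit of Bshouty and Tamon \cite{BT} and Kunsch \cite{Ku}. An increasing change of each variable replaces Lebesgue measure by the density $w(x)=\prod_i2\sin^2(\pi x_i)$. Extended by zero outside $I$, it has a Lipschitz gradient. Let $f\in\cM$ extend the indicator of an up-set $A$, and put $a_i=-\int f\,\partial_iw$. Under $w$, the functions $\partial_iw/w$ are independent, with mean 0 and variance $4\pi^2$. Hence $\sum a_i\le2\pi\sqrt d$. Uniformly in $A$,
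\begin{equation}\label{shift}
\int w(x)\big(f(x+\xi)-f(x-\xi)\big)dx=2\sum_i\xi_ia_i+O(|\xi|^2).
\end{equation}
In particular, for large $m$ the crossed cells have $w$-measure at most $13\sqrt d/m$.

For $j\ge0$, let $R_{i,j}$ be the conditional expectation under $w$ that averages $x_i$ over the grid intervals of length $\ell=2^{-j}/m$. Put $R_{i,-1}=0$. An indicator has variance at most $1/4$, so (\ref{shift}) gives $\|f-R_{i,j}f\|_{2,w}^2\le\ell a_i/2+O(\ell^2)$. For $\mathbf j\in\{0,1,\dots\}^d$, let $|\mathbf j|=\sum j_i$ and $f_{\mathbf j}=\prod_i(R_{i,j_i}-R_{i,j_i-1})f$. These functions form an orthogonal decomposition of $f$, and for large $m$
$$\sum_{\mathbf j}|\mathbf j|\,\|f_{\mathbf j}\|_{2,w}^2=\sum_i\sum_{j\ge0}\|f-R_{i,j}f\|_{2,w}^2\le7\sqrt d/m.$$
So $g=\sum_{|\mathbf j|\le d}f_{\mathbf j}$ satisfies $\|f-g\|_{2,w}^2\le7/(m\sqrt d)$.

The operators act cell by cell, so $g=f$ outside the crossed cells. On a crossed cell, $g$ lies in the unit ball, for the normalized measure, of a fixed space of dimension at most $\binom{2d}d2^d\le8^d$. Replace it there by the nearest point of a $(1/d)$-net of size at most $(3d)^{8^d}$. The resulting $\tilde g$ satisfies $\|g-\tilde g\|_{2,w}^2\le7/(m\sqrt d)$. Therefore $\{\tilde g>1/2\}$ is within $w$-measure $4\|f-\tilde g\|_{2,w}^2\le112/(m\sqrt d)$ of $A$. The logarithm of the number of possible $\tilde g$ is at most $(m+1)^{d-1}\log4+dm^{d-1}8^d\log(3d)$. Let $m\to\infty$.
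\end{proof}

\subsection{Proof of Theorem \ref{dim}}
For $p=1$, apply Propositions \ref{bsets} and \ref{msets} in dimension $d+1$. Now let $p>1$. By Theorem \ref{main}, finitely many $d$ can be absorbed into $A(p)$. So we assume $(d-1)(p-1)\ge4$, which gives $\alpha=(d-1)p$.

The indicators in an $L^p$ bracket of size $\eps$ lie in a bracket of sets of size at most $\eps^p$. Two indicators in an $\eps$-ball differ on a set of measure at most $(2\eps)^p$. Hence
$$C\br(d,p)\ge C\br(d-1,1),\qquad C(d,p)\ge2^{-p(d-1)}C(d-1,1).$$

For the reverse inequalities, fix an integer $k_0\ge2$. Put $k_j=2^jk_0$ and $\delta_j=2^{j(p-1)/2}\delta$ for $0\le j\le j_*$, where $j_*$ is the least integer with $2^{j_*}\ge\delta^{-2/(p+1)}$. As $\delta\to0$, we have $\delta_{j_*}\to0$ and $k_{j_*}^{-p}=o(\delta)$. At level $j$, describe each up-set $\{f>i/k_j\}$, $0<i<k_j$, by a member of an optimal family of $\delta_j$-brackets, or of an optimal $\delta_j$-net. Write $C_*$ for $C\br(d-1,1)$ or $C(d-1,1)$ accordingly. The logarithm of the number of descriptions is at most
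\begin{equation}\label{desc}
(1+o(1))C_*\sum_jk_j\delta_j^{1-d}\le(2+o(1))k_0C_*\delta^{1-d}.
\end{equation}

For bracketing, take $k_0=\lceil d^{p/(p-1)}\rceil$. Let $n_j(x)<k_j$ be the number of level $j$ brackets that leave $x$ undecided. Then $\int n_j\le k_j\delta_j$, and level $j$ confines $f(x)$ to an interval of length $(n_j(x)+1)/k_j$. Intersect these intervals, and let $b(x)$ be the resulting length. There are three cases.
\begin{itemize}
\item If $n_0\ge1$, then $b^p\le(1+1/d)n_0/k_0$. This is clear for $n_0\ge d$, and for $n_0<d$ it follows from $(d/k_0)^p\le1/k_0$.
\item If $j\ge1$ is the first level with $n_j\ge1$, then $b^p\le k_{j-1}^{-p}n_j$.
\item If all $n_j$ vanish, then $b^p\le k_{j_*}^{-p}$.
\end{itemize}
So $\int b^p\le(1+1/d+C_pk_0^{1-p}+o(1))\delta\le(1+C_p/d)\delta$ for small $\delta$, after enlarging $C_p$. With (\ref{desc}), this gives $C\br(d,p)\le2k_0e^{C_p}C\br(d-1,1)$.

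For metric entropy, take $k_0=2$ and locate $f(x)$ by bisection. Question $j$, for $0\le j\le j_*$, is answered from the level $j$ description. The first wrong answer occurs at question $j$ on a set of measure at most $k_j\delta_j$, and there the error is at most $2^{-j}$. If no answer is wrong, the error is at most $1/k_{j_*}$. So the $p$th power of the $L^p$ error is at most $\sum_j2^{-jp}k_j\delta_j+o(\delta)\le C_p\delta$. With (\ref{desc}), this gives $C(d,p)\le4C_p^{d-1}C(d-1,1)$.

Propositions \ref{bsets} and \ref{msets} and Stirling's formula complete the proof. \qed

\end{document}
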